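# Efficient Regression with a Kernel Error Model beyond Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yuan and De Gooijer estimate regression parameters by maximizing a kernel estimate of the likelihood. Their efficiency theorem assumes a smooth, compactly supported error density. We modify the kernel error model and remove all conditions on the error distribution. The regression function is smooth and identifiable, it has no free intercept, and the covariates are bounded and independent of the errors. For every error distribution the new estimator is asymptotically normal, conditionally on a vanishing fraction of the sample. Its variance is bounded in terms of the least Fisher information in a shrinking neighbourhood of the error distribution. It is locally asymptotically minimax over such neighbourhoods, with the exact constant, for all but a vanishing proportion of the small radii above $n^{-1/2}(\log n)^8$. We also determine the price of not knowing the density when its information diverges like the $\gamma$-th power of a logarithm. If the density is sufficiently regular off a set of box dimension $d$, the efficiency is at least $\{2/(2+d)\}^\gamma$, and no estimator can guarantee more.

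*Key words:* adaptive estimation, infinite Fisher information, information bound, kernel density estimator, least informative distribution, nonlinear regression, Wilks property.

*Running Heading:* Kernel errors beyond finite information

## 1 Introduction

Suppose that we observe independent pairs $(Y_i,X_i)$ satisfying

$$Y_i=g(\theta^*,X_i)+\epsilon_i,\qquad (i=1,\dots,n),\tag{1}$$

where $g$ is known and $\theta^*\in\Theta\subset\mathbb R^k$. The errors are independent of the covariates and have an unknown distribution $F$. As $F$ is unrestricted, it absorbs any intercept. Write $g^{[j]}$ for the $j$-th derivative in $\theta$, and put $\Omega=Var[g^{[1]}(\theta^*,X)]$. The Fisher information is $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

Yuan & De Gooijer (2007) replace $f$ in the likelihood by a kernel estimator built from the residuals. Their main result, Theorem 3, states that the maximizer is asymptotically normal at rate $\sqrt n$, with covariance $\{E(f'/f)^2\,\Omega\}^{-1}$. They assume that $f$ has compact support, on which it is twice differentiable and has a bounded score. They also assume that the kernel estimator has uniformly small relative error. For other estimators it has long been known that $I(F)<\infty$ is enough (Bickel, 1982; Bickel *et al.*, 1993; Schick, 1993).

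When $I(F)=\infty$ the classical variance bound is zero, and it identifies neither a rate nor a constant. This happens for quite ordinary densities, including the gamma density $ze^{-z}$ used in the simulations of Yuan & De Gooijer. We give an efficiency theorem that applies to every $F$. The number $I(F)$ is replaced by the least Fisher information $I(F;\rho)$ in a neighbourhood of radius $\rho$. Under conditions (A1)–(A3) below, none of which restricts $F$, one estimator has the following properties.

1. For every $F$ it is conditionally asymptotically normal, with covariance at most $\{nI(F;4\tau)\Omega\}^{-1}$, where $\tau=n^{-1/2}(\log n)^5$. The associated likelihood ratio test is asymptotically valid.
2. For every $F$ it is locally asymptotically minimax over these neighbourhoods, with the exact constant, for most small radii above $n^{-1/2}(\log n)^8$.
3. Suppose the information at resolution $b$ grows like $\{\log(1/b)\}^\gamma$, and the density is regular off a set of dimension $d$, in the sense of (B1)–(B2). Then the efficiency relative to the bound for a known density is at least $\{2/(2+d)\}^\gamma$. No estimator can guarantee a larger fraction.

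Thus full adaptation extends to these densities when they have finitely many singular points, with no symmetry or shape restriction. It can fail when $d>0$, although the model remains locally asymptotically normal (LAN).

Section 2 defines the estimator and reviews related work. Section 3 studies the preliminary estimator and the fitted error model. Section 4 proves asymptotic normality and the Wilks property, and Section 5 treats efficiency. Examples and discussion follow in Sections 6 and 7. The lemmas are in the Appendix.

## 2 Regression with a least informative kernel model

### 2.1 The method

For measures $P,Q$ on $\mathbb R$ of mass at most one, let

$$D(P,Q)=\sup_A\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|,$$

where $A$ ranges over bounded intervals. Let $\mathcal N(F,\rho)$ be the set of distributions $G$ such that $D(G,F*\beta)\le\rho$ for some distribution $\beta$ on $[-\rho,\rho]$. Define

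$$I(F;\rho)=\inf\{I(G):G\in\mathcal N(F,\rho)\}.\tag{2}$$

Put $L=\log n$ and

$$m=2\lfloor n/(2L)\rfloor,\qquad r=\frac{L}{\sqrt n},\qquad h=\frac{L^3}{\sqrt n},\qquad \tau=\frac{L^5}{\sqrt n}.$$

Throughout, $n$ is large. Let $K(u)=e^{-u}/(1+e^{-u})^2$, $K_h(u)=K(u/h)/h$ and $Z_i(\theta)=Y_i-g(\theta,X_i)$. The estimator is built in three steps, and all optimizers are chosen measurably.

*Step 1.* Let $\tilde\theta$ maximize over $\Theta$ the function

$$S(\theta)=\frac2m\sum_{j=1}^{m/2}\exp\{-(Z_{2j}(\theta)-Z_{2j-1}(\theta))^2/2\}.$$

*Step 2.* Let $\hat F$ be the empirical distribution of $Z_i(\tilde\theta)$, $m<i\le2m$. Call a measure $Q$ of mass at most one *feasible* if $D(Q,\hat F*\beta)\le\tau$ for some distribution $\beta$ on $[-\tau,\tau]$. Among the kernel mixtures $p=K_h*Q$ with $Q$ feasible, let $\hat p=K_h*\hat Q$ minimize $\int p'^2/p$. Denote the minimum by $\hat I$, and set

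$$\ell=K_h*K_h*\log\hat p,\qquad \psi=\ell'.$$

*Step 3.* Let $N=n-2m$ and $\bar g(\theta)=N^{-1}\sum_{i>2m}g(\theta,X_i)$. Put $e_i(\theta)=Z_i(\theta)+\bar g(\theta)-\bar g(\tilde\theta)$. The estimator $\hat\theta_n$ maximizes

$$\Lambda(\theta)=\sum_{i>2m}\ell(e_i(\theta))\quad\text{over}\quad B=\{\theta\in\Theta:|\theta-\tilde\theta|\le r\}.$$

The usual kernel error model corresponds to $Q=\hat F$. Here the bandwidth is close to $n^{-1/2}$, and the minimization in Step 2 does the remaining smoothing. It retains a feature of the density only when the counts in intervals require it.

### 2.2 Some related methods

Adaptive estimation under finite information was developed by Stone (1975), Bickel (1982) and Schick (1993), among others. Kernel likelihoods were studied further by Yao & Zhao (2013) and recently by Liu & Mu (2026), who allow dependent regressors. Both papers assume smooth densities. For known densities with logarithmically divergent information, see Woodroofe (1972) and Ibragimov & Has'minskii (1981).

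The closest work on unknown irregular densities is of two kinds. Gupta *et al.* (2023) estimate the centre of a symmetric distribution with finite variance. They attain, with a sharp constant and in finite samples, the Fisher information after Gaussian smoothing at a radius of order $n^{-1/13}$. Kao *et al.* (2024), Compton & Valiant (2025) and Compton & Schramm (2026) obtain rates faster than $\sqrt n$, optimal up to logarithmic factors, for particular classes of symmetric densities. The last of these papers treats linear regression with mixtures of symmetric log-concave errors. Compton & Valiant also show that such rates cannot be attained for all symmetric unimodal densities. Bounds up to logarithmic factors do not separate $\sqrt n$ from $\sqrt{n\log n}$, so they do not determine the constants studied here.

Several ingredients are borrowed. Least informative distributions and their variational inequality are due to Huber (1964). Minimizing information under constraints taken from the data appears in Huber (1974) and Donoho (1988). Square roots of interval probabilities are central in Compton & Valiant (2025). Smoothed log-likelihoods are used by Eggermont & LaRiccia (1995), and Step 1 is a version of the entropy criterion analysed by Fan *et al.* (2016). Ritov & Bickel (1990) used priors on fixed densities to show that an information bound can be unattainable.

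## 3 Consistency

We impose the following conditions throughout.

(A1) The $(X_i,\epsilon_i)$ are i.i.d., $X_i$ is independent of $\epsilon_i$, and $X_i$ takes values in a compact set $\mathcal X$.

(A2) $\Theta$ is compact and convex, with $\theta^*$ in its interior. The functions $g,g^{[1]},g^{[2]}$ are continuous on $\Theta\times\mathcal X$.

(A3) $\Omega$ is nonsingular, and $g(\theta,X)-g(\theta^*,X)$ is not a.s. constant for any $\theta\ne\theta^*$.

To obtain locally uniform results, we let the sample of size $n$ be generated by $(\theta_n,F_n)$, where

$$\theta_n\to\theta^*,\qquad F_n\to F\ \text{weakly}.\tag{3}$$

The distribution $F$ is arbitrary, and the law of $X$ is fixed. We write $C$ for a generic constant and $\|\cdot\|$ for the $L_2$-norm.

### 3.1 The preliminary estimator and the information

**Proposition 1.** *(i) If $G\in\mathcal N(F,\rho)$, then $\mathcal N(G,\rho')\subset\mathcal N(F,\rho+\rho')$.*

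*(ii) $I(F;\rho)\le\min\{I(F),C\rho^{-2}\}$. Under (3), $\liminf I(F_n;\rho_n)\ge I(F)>0$ whenever $\rho_n\to0$.*

*(iii) The feasible set is convex, and the minimum in Step 2 is attained.*

*Proof:* The number $\sqrt{(P*\beta)(A)}$ is the $L_2(\beta)$-norm of $u\mapsto\sqrt{P(A-u)}$. Minkowski's inequality therefore gives $D(P*\beta,Q*\beta)\le D(P,Q)$. This and the triangle inequality prove (i). The same argument shows that $\{(P,Q):D(P,Q)\le\tau\}$ is convex. Hence so is the feasible set.

For (ii), take $G=F$, or take $G=F*\beta$ with $\beta$ a fixed density of finite information rescaled to $[-\rho,\rho]$. Any sequence $G_n\in\mathcal N(F_n,\rho_n)$ converges weakly to $F$. Fisher information is lower semicontinuous under weak convergence (Huber, 1981, Chapter 4), which gives the last assertion.

The constraint on $(Q,\beta)$ is preserved under vague limits. This is immediate for continuity intervals, and follows for other intervals by approximation. So the feasible set is vaguely compact. Its members have mass at least $(1-\tau)^2>0$. Vague convergence implies pointwise convergence of $K_h*Q$ and its derivative, and Fatou's lemma completes (iii). ∎

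Let $K^\circ$ be $K_h$ conditioned on $[-\tau,\tau]$. The discarded mass is at most $2e^{-L^2}$. Hence, for every distribution $G$,

$$D(K_h*G,K^\circ*G)\le\tau.\tag{4}$$

Given $\tilde\theta$, let $\alpha$ be the law of $g(\theta_n,X)-g(\tilde\theta,X)$ for an independent $X$. Define the event

$$\mathcal E_n=\{|\tilde\theta-\theta_n|\le r/2,\ D(\hat F,F_n*\alpha)\le\tau\}.$$

On this event $\alpha$ is supported in $[-Cr,Cr]$.

**Theorem 1.** *Under (A1)–(A3) and (3), $P(\mathcal E_n)\to1$. On $\mathcal E_n$,*

$$\hat I\ge(1-\tau)^2I(F_n;4\tau).\tag{5}$$

*In particular, $\hat I$ is bounded away from zero on $\mathcal E_n$.*

*Proof:* The summands of $S$ and their first two derivatives are uniformly bounded and equicontinuous in $\theta$. So $S$ and these derivatives converge uniformly in probability to the corresponding quantities for

$$S_\infty(\theta)=\int|\varphi_F(u)|^2\,\big|Ee^{iu\{g(\theta^*,X)-g(\theta,X)\}}\big|^2\,d\Phi(u).$$

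Here $\varphi_F$ is the characteristic function of $F$, and $\Phi$ is the standard normal distribution. Since $\varphi_F\neq0$ near the origin, (A3) makes $\theta^*$ the unique maximizer. The Hessian there is $-2\Omega\int u^2|\varphi_F|^2d\Phi$, which is negative definite. By independence, $S^{[1]}(\theta_n)$ has mean zero, so it is $O_P(m^{-1/2})$. Consistency and Taylor's formula give $\tilde\theta-\theta_n=O_P(m^{-1/2})=o_P(r)$.

Given $\tilde\theta$, the residuals in Step 2 are i.i.d. with law $F_n*\alpha$. For an empirical measure $P_m$ drawn from $P$, the Vapnik–Chervonenkis relative deviation inequalities for intervals (Boucheron *et al.*, 2005, Theorem 5.1) give

$$\Pr\Big(\sup_A\frac{|P_m(A)-P(A)|}{\sqrt{P_m(A)\vee P(A)}}>\tau\Big)\le8(2m+1)^2e^{-m\tau^2/4}.$$

The supremum is at least $D(P_m,P)$. Thus $P(\mathcal E_n)\to1$.

Let $q\ge(1-\tau)^2$ be the mass of $\hat Q$, and let $\beta$ witness its feasibility. On $\mathcal E_n$, consecutive members of the list

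$$\hat p/q,\quad K_h*\hat Q,\quad K_h*\hat F*\beta,\quad K_h*F_n*\alpha*\beta,\quad K^\circ*F_n*\alpha*\beta$$

are at distance at most $\tau$. The support of $K^\circ*\alpha*\beta$ lies in $[-3\tau,3\tau]$. Therefore $\hat p/q\in\mathcal N(F_n,4\tau)$. Its information is $\hat I/q$, and (5) follows. ∎

### 3.2 The fitted score

A general $F$ has no score for $\psi$ to approximate. The next theorem takes the place of such an approximation. Expectations are over $\epsilon\sim F_n$, with $\psi$ held fixed. Let

$$M(t)=-E\psi'(\epsilon+t),\qquad M=M(0),\qquad V=Var\,\psi(\epsilon).$$

**Theorem 2.** *Assume (A1)–(A3) and (3), and fix $C$. Uniformly on $\mathcal E_n$ and in $|t|\le Cr$,*

*(i) $M(t)=(1+o(1))M$ and $M\ge\hat I/3$;*

*(ii) $E\psi(\epsilon+t)^2\le3M$ and $E\psi'(\epsilon+t)^2\le3M/h^2$;*

*(iii) $\hat IV\le(1+o(1))M^2$.*

*Proof:* Put $\psi_0=\hat p'/\hat p$, so that $\psi=K_h*K_h*\psi_0$. Since $|K'|\le K$ and $|K''|\le CK$, we have $|\psi_0|\le1/h$, $|\psi_0'|\le C/h^2$ and

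$$\sup_z|\psi^{(j)}(z)|\le Ch^{-j-1},\qquad(j=0,1,2).\tag{6}$$

Let $Q$ be feasible and $p=K_h*Q$. The information of $(1-\lambda)\hat p+\lambda p$ is minimized at $\lambda=0$. The $\lambda$-derivative of its integrand is bounded in absolute value by $3h^{-2}(p+\hat p)$. Differentiating under the integral and integrating by parts, we get

$$\int(-2\psi_0'-\psi_0^2)\,p=\int(2\psi_0p'-\psi_0^2p)\ge\hat I.\tag{7}$$

Let $T$ have law $K_h*F_n*\alpha$, and set $m_1(u)=-E\psi_0'(T+u)$ and $v_1(u)=E\psi_0(T+u)^2$. Both functions are bounded by $Cn$ in absolute value. On $\mathcal E_n$, every translate of $F_n*\alpha$ by at most $\tau$ is feasible. So (7) gives

$$2m_1(u)-v_1(u)\ge\hat I,\qquad(|u|\le\tau).\tag{8}$$

We now remove the unknown convolution with $\alpha$. Lemma 1 provides a density $K^\alpha=(1+o(1))K_h$ with $\int|K^\alpha*\alpha-K_h|\le n^{-3}$. Put $\bar V(t)=E(K_h*K_h*\psi_0^2)(\epsilon+t)$. Replace one factor $K_h$ by $K^\alpha*\alpha$, and discard the region $|u|>\tau$, which has mass $O(e^{-L^2})$. This gives

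$$M(t)=\int_{-\tau}^{\tau}m_1(u)K^\alpha(u-t)\,du+O(n^{-2}),$$

and the same formula holds for $\bar V(t)$ with $v_1$ in place of $m_1$.

By (8), $m_1$ is positive on $[-\tau,\tau]$. Also $K^\alpha(u-t)=(1+o(1))K_h(u)$ uniformly, because $r/h\to0$. Since $\hat I$ is bounded away from zero, we obtain

$$M(t)=(1+o(1))M,\qquad 2M(t)-\bar V(t)\ge(1-o(1))\hat I.$$

These relations give (i) and $\bar V(t)\le3M$. By Jensen's inequality, both $\psi^2$ and $h^2\psi'^2$ are at most $K_h*K_h*\psi_0^2$. This proves (ii). Finally, $V\le\bar V(0)$ and $\bar V(0)\{2M-\bar V(0)\}\le M^2$, which proves (iii). ∎

## 4 Asymptotic Normality and Wilks Property

### 4.1 Asymptotic normality of $\hat\theta_n$

Let $\hat M=-N^{-1}\sum_{i>2m}\psi'(e_i(\tilde\theta))$, and let $\hat V$ be the sample variance of the $\psi(e_i(\tilde\theta))$, $i>2m$. Define

$$v_n=\min(1,\hat IV/M^2),\qquad \hat v_n=\hat I\hat V/\hat M^2.$$

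We write $T_n\approx P_n$ if the conditional law of $T_n$, given the first $2m$ observations, is at bounded Lipschitz distance $o_P(1)$ from $P_n$.

**Theorem 3.** *Under (A1)–(A3) and (3), for every distribution $F$,*

$$\sqrt{n\hat I}\,(\hat\theta_n-\theta_n)\approx N(0,v_n\Omega^{-1}),\qquad \hat v_n-v_n\xrightarrow{P}0.$$

*Here $0\le v_n\le1$, and $\hat I$ satisfies (5) with probability tending to one.*

*Proof:* Work on $\mathcal E_n$, and condition on the first $2m$ observations and all covariates. Sums run over $i>2m$. For $\theta\in B$ we have $e_i(\theta)=\epsilon_i+t_i(\theta)$, where $t_i(\theta)$ is fixed and $|t_i(\theta)|\le Cr$. Put $W_i(\theta)=g^{[1]}(\theta,X_i)-\bar g^{[1]}(\theta)$. Then $\sum W_i=0$, $\sum W_i^{[1]}=0$, and

$$\Lambda^{[1]}=-\sum\psi(e_i)W_i,\qquad \Lambda^{[2]}=\sum\psi'(e_i)W_iW_i^\top-\sum\psi(e_i)W_i^{[1]}.$$

We first show that

$$\sup_{\theta\in B}\big|(NM)^{-1}\Lambda^{[2]}(\theta)+\Omega\big|\xrightarrow{P}0.\tag{9}$$

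Recall that $M$ is bounded away from zero. By Theorem 2(i), the first sum in $\Lambda^{[2]}$ has conditional mean $-NM(\Omega+o_P(1))$, uniformly on $B$. Its summands have variance at most $CM/h^2$. By (6), they are bounded by $C/h^2$ and have Lipschitz constant at most $C/h^3$ in $\theta$. Apply Bernstein's inequality on an $n^{-3}$-net of $B$. The uniform deviation of their average from its mean is

$$O_P\big(\{LM/(nh^2)\}^{1/2}+L/(nh^2)\big)=o_P(M).$$

In the second sum we may subtract $E\psi(\epsilon)$ from each $\psi(e_i)$. We have

$$\sup_{\theta\in B}|\psi(e_i(\theta))-\psi(\epsilon_i)|\le\int_{|t|\le Cr}|\psi'(\epsilon_i+t)|\,dt,$$

and the right side has mean $O(r\sqrt M/h)=o(\sqrt M)$. By uniform continuity, replacing $W_i^{[1]}(\theta)$ by $W_i^{[1]}(\theta_n)$ changes the average by a further $o_P(\sqrt M)$. The remaining average is centred and has variance $O(M/N)$. This proves (9).

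At $\theta_n$ all the $t_i$ have a common value $t_0$. Theorem 2(ii) gives $E\{\psi(\epsilon+t_0)-\psi(\epsilon)\}^2\le3Mt_0^2/h^2=o(M)$. Since $\sum W_i=0$,

$$(NM)^{-1/2}\Lambda^{[1]}(\theta_n)=\xi_n+o_P(1),\qquad \xi_n=-(NM)^{-1/2}\sum\{\psi(\epsilon_i)-E\psi(\epsilon)\}W_i(\theta_n).$$

The summands of $\xi_n$ are independent, centred and bounded by $C/(h\sqrt{NM})\to0$. Their total covariance is $(V/M)(\Omega+o_P(1))$, and $V/M\le3$. The Lindeberg theorem, applied along subsequences, gives $\xi_n\approx N(0,(V/M)\Omega)$.

Put $u=\sqrt{NM}(\theta-\theta_n)$. By (9), uniformly on $B$,

$$\Lambda(\theta)-\Lambda(\theta_n)=u^\top\xi_n-\tfrac12u^\top\Omega u+o_P(|u|+|u|^2).\tag{10}$$

The range of $u$ contains a ball about zero whose radius tends to infinity. Hence

$$\sqrt{NM}(\hat\theta_n-\theta_n)=\Omega^{-1}\xi_n+o_P(1).$$

As $N/n\to1$ and $\hat I/M\le3$, the first assertion follows.

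Chebyshev's inequality and Theorem 2 give $\hat M/M\xrightarrow{P}1$. The empirical $L_2$-distance between $\psi(e_i(\tilde\theta))$ and $\psi(\epsilon_i)$ is $o_P(\sqrt M)$. The averages of $\psi(\epsilon_i)$ and $\psi(\epsilon_i)^2$ have variances at most $3M/N$ and $3M/(Nh^2)$. Thus $(\hat V-V)/M\xrightarrow{P}0$. Together with Theorem 2(iii), this proves the second assertion. ∎

**Remark 1:** If $I(F)=\infty$, Proposition 1 and Theorem 3 give $\hat\theta_n-\theta_n=o_P(n^{-1/2})$. This includes every density that is supported on a compact interval and bounded away from zero there, since such a density jumps at the endpoints.

### 4.2 Wilks property

Let $\Theta_0$ be the intersection of $\Theta$ with an affine subspace of dimension $k_0<k$. Define

$$\lambda_n=\frac{\hat I}{\hat M}\Big\{\max_B\Lambda-\max_{B\cap\Theta_0}\Lambda\Big\},$$

with $\lambda_n=\infty$ if $B\cap\Theta_0$ is empty.

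**Theorem 4.** *Under the conditions of Theorem 3, if $\theta_n\in\Theta_0$, then $2\lambda_n\approx v_n\chi^2_{k-k_0}$. Hence, for every $F$, the test based on $\chi^2_{k-k_0}$ critical values has asymptotic rejection probability at most its nominal level.*

*Proof:* Maximize (10) with and without the constraint. Twice the difference of the maxima is $|\Pi\Omega^{-1/2}\xi_n|^2+o_P(1)$, where $\Pi$ is a fixed orthogonal projection of rank $k-k_0$. Now use $\xi_n\approx N(0,(V/M)\Omega)$ and $\hat M/M\xrightarrow{P}1$. ∎

## 5 Efficiency

Fix a bounded, continuous, nondecreasing loss $w:[0,\infty)\to[0,\infty)$. Write $|x|_\Omega^2=x^\top\Omega x$ and $R^*=Ew(\chi_k)$, where $\chi_k$ is the length of a standard normal vector in $\mathbb R^k$.

The lower bounds use the following submodel. Given a density $f$ and a scale $\delta_n\to0$, let

$$\theta_{n,t}=\theta^*+\delta_nt,\qquad Y=g(\theta_{n,t},X)-\delta_nt^\top Eg^{[1]}(\theta^*,X)+\epsilon,\qquad \epsilon\sim f.\tag{11}$$

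This is model (1) with a translate of $f$ as the error density.

### 5.1 The bound for an arbitrary error distribution

For an estimator $T_n$, a radius $\rho_n$ and a number $J>0$, put

$$R_n(T_n,J)=\sup_{|\theta-\theta^*|\le\rho_n}\ \sup_{G\in\mathcal N(F,\rho_n)}E_{\theta,G}\,w\big(\sqrt{nJ}\,|T_n-\theta|_\Omega\big).$$

**Theorem 5.** *Assume (A1)–(A3). Let $F$ be any distribution, and let $3\tau\le\rho_n\to0$.*

*(i) $\limsup R_n(\hat\theta_n,I(F;\rho_n+4\tau))\le R^*$.*

*(ii) $\liminf R_n(T_n,I(F;\rho_n-2\tau))\ge R^*$ for every sequence $T_n$, even one that depends on $F$ and $\rho_n$.*

*(iii) Suppose that*

$$I(F;\rho_n+4\tau)/I(F;\rho_n-2\tau)\to1.\tag{12}$$

*Then $\hat\theta_n$ is locally asymptotically minimax:*

$$\lim R_n(\hat\theta_n,I(F;\rho_n))=\lim\ \inf_{T_n}R_n(T_n,I(F;\rho_n))=R^*.$$

*(iv) Let $L^8/\sqrt n\le a_n\to0$. There are subsets of $[a_n,2a_n]$, of relative Lebesgue measure $1-O(1/L)$, such that (12) holds whenever $\rho_n$ is chosen from them.*

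The estimator depends on neither $F$ nor $\rho_n$. If $I(F)<\infty$, then (12) always holds and $I(F;\rho_n)\to I(F)$, so the classical bound is recovered.

*Proof:* (i) Choose $(\theta_n,G_n)$ within $1/n$ of the supremum. This sequence satisfies (3). Proposition 1(i) gives $I(G_n;4\tau)\ge I(F;\rho_n+4\tau)$. Now apply Theorem 3.

(ii) Put $J_n=I(F;\rho_n-2\tau)$ and $\delta_n=(nJ_n)^{-1/2}=O(n^{-1/2})$. Choose a density $q_n\in\mathcal N(F,\rho_n-2\tau)$ with $I(q_n)\le(1+1/n)J_n$, and let $p_n=K_h*q_n$. By (4) and Proposition 1(i), every translate of $p_n$ by at most $\tau$ belongs to $\mathcal N(F,\rho_n)$. So for fixed $t$ and large $n$, model (11) with $f=p_n$ is among those in the supremum defining $R_n$.

The Cauchy–Schwarz inequality and $|K_h'|\le K_h/h$ give

$$\frac{p_n'^2}{p_n}\le K_h*\frac{q_n'^2}{q_n},\qquad \frac{p_n''^2}{p_n}\le h^{-2}K_h*\frac{q_n'^2}{q_n},\qquad \Big|\frac{p_n'}{p_n}\Big|\le\frac1h.$$

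Hence $s_n=\sqrt{p_n}$ satisfies $4\|s_n'\|^2\le I(q_n)$ and $\|s_n''\|^2\le CJ_n/h^2$. It follows that

$$\sqrt n\,\|s_n(\cdot+u\delta_n)-s_n-u\delta_ns_n'\|\le Cu^2\delta_n/h\to0.$$

Apply Lemma 2 with $y_n=\delta_ns_n'$ and $\kappa=1$, along a subsequence that attains the lower limit.

(iii) This follows from (i) and (ii), since $w(cx)\to w(x)$ uniformly in $x$ as $c\to1$.

(iv) The function $\phi(\rho)=\log I(F;\rho)$ is nonincreasing. By Proposition 1(ii), its oscillation on $[\tau,3a_n]$ is $O(L)$. Therefore

$$\int_{a_n}^{2a_n}\{\phi(\rho-2\tau)-\phi(\rho+4\tau)\}\,d\rho=O(\tau L).$$

The integrand exceeds $1/L$ only on a set of measure $O(\tau L^2)=O(a_n/L)$. ∎

### 5.2 Comparison with a known density

Let $F$ have density $f$, and put $s=\sqrt f$. The information at resolution $b$ is

$$H(b)=4b^{-2}\|s(\cdot+b)-s\|^2.$$

By Plancherel's theorem, $H(b)\to I(F)$ as $b\to0$, whether the limit is finite or not. We use two further conditions.

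(B1) The function $x\mapsto H(e^{-x})$ is regularly varying at infinity with index $\gamma\ge0$.

(B2) One of the following holds, for a given $d\ge0$.

(a) $d\le1$, and there is a nonempty compact set $\mathcal S$ off which $s$ is twice continuously differentiable. With $\varrho(z)=\mathrm{dist}(z,\mathcal S)$, we have $\int_{\varrho>1}s'^2<\infty$ and, as $x\to0$,

$$\mathrm{Leb}\{\varrho\le x\}\le x^{1-d-o(1)},\qquad \int_{x<\varrho<3}\varrho^2s''^2\le x^{-o(1)}.$$

(b) $d>1$ and $E|\epsilon|^{2/(d-1)}<\infty$.

In (a), the first bound says that $\mathcal S$ has upper box dimension at most $d$. In (b) no smoothness is assumed beyond (B1).

Let $H_n$ be any sequence with $H_n\sim H(n^{-1/2})$, and take $\delta_n=(nH_n)^{-1/2}$ in (11). Under (B1), $H$ is slowly varying at zero and $H(\delta_n)\sim H_n$. Lemmas 2 and 3, with $y_n=s(\cdot+\delta_n)-s$, show that (11) is LAN with information $\Omega$. So $(nH_n\Omega)^{-1}$ is the parametric bound when $f$ is known up to translation. Put

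$$\kappa=\Big(\frac{2}{2+d}\Big)^{\gamma}.$$

**Theorem 6.** *Assume (A1)–(A3), (B1), (B2) and (3), with each $F_n$ a translate of $F$.*

*(i) $\liminf I(F;4\tau)/H_n\ge\kappa$. Consequently,*

$$\limsup Ew\big(\sqrt{\kappa nH_n}\,|\hat\theta_n-\theta_n|_\Omega\big)\le R^*.$$

*(ii) $(n\hat I/\hat v_n)^{1/2}(\hat\theta_n-\theta_n)\xrightarrow{D}N(0,\Omega^{-1})$. If $\theta_n\in\Theta_0$, then $2\lambda_n/\hat v_n\xrightarrow{D}\chi^2_{k-k_0}$.*

*(iii) If $d=0$ or $\gamma=0$, then $\hat v_n\xrightarrow{P}1$ and*

$$\sqrt{nH_n}\,(\hat\theta_n-\theta_n)\xrightarrow{D}N(0,\Omega^{-1}).$$

*If $I(F)<\infty$, all three conclusions hold with $\kappa=1$ and $H_n=I(F)$, without (B2).*

*Proof:* (i) When $I(F)<\infty$, the first claim is Proposition 1(ii). So assume $H(b)\to\infty$. Fix $0<a<1/(2+d)$ and a large $U$. Put $\rho=4\tau$, $b_0=n^{-a}$ and $y=\{s(\cdot+b_0)-s\}/b_0$. Then $b_0\ge\rho$ and $4\|y\|^2=H(b_0)$. Define

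$$\Gamma(z,b)=b^{-2}\int_{-U}^U\{s(z+ub)-s(z)-ub\,y(z)\}^2du.$$

By Lemma 3,

$$\int\Gamma(z,b_0)\,dz=o(H(b_0)).\tag{13}$$

Let $p\in\mathcal N(F,\rho)$ be a density of finite information. Write $T_b(u)=b^{-2}(b-|u|)_+$ and $p_b=T_b*p$. By Cauchy–Schwarz, $p_b'^2/p_b\le T_b*(p'^2/p)$.

Let $b(z)\ge b_0$ have Lipschitz constant $\eta\to0$. If $|z-x|\le b(z)$, then $|b(x)/b(z)-1|\le\eta$. Hence $\int T_{b(z)}(z-x)\,dz\le1+C\eta$ for every $x$. Integrating the inequality of Lemma 4 over a set $A$ therefore yields

$$(1+C\eta)I(p)\ge4\Big(1-\frac CU\Big)\int_Ay^2-4U^2\int_A\Big\{\Gamma(z,b(z))+\frac{\rho^2}{b(z)^3}\Big\}dz.\tag{14}$$

We choose $A$ and $b(\cdot)$ so that $\int_{A^c}y^2=O(1)$ and the last integral is $o(H(b_0))$.

Under (B2)(b), take $b\equiv b_0$ and $A=[-b_0^{1-d},b_0^{1-d}]$. Markov's inequality gives

$$\int_{A^c}y^2\le4b_0^{-2}P(|\epsilon|>b_0^{1-d}-1)=O(1).$$

Also $\rho^2\int_Ab^{-3}=2\rho^2b_0^{-2-d}\to0$, and (13) controls $\Gamma$.

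Under (B2)(a), choose $0<c<a$ with $c+a(2+d+c)<1$. Take

$$\eta=n^{-c},\qquad b(z)=\max\{b_0,\eta\varrho(z)\},\qquad A=\{\varrho\le2\}.$$

Then $\int_{A^c}y^2\le\int_{\varrho>1}s'^2<\infty$. Where $b(z)=b_0$, use (13). Elsewhere on $A$, Taylor's formula and Cauchy–Schwarz give

$$\Gamma(z,b(z))\le C_U\,b(z)\int_{|x-z|\le Ub(z)}s''(x)^2dx.$$

In this integral $\varrho(x)/\varrho(z)\to1$ uniformly. By Fubini's theorem, the contribution of this part of $A$ is at most

$$C_U\,\eta^2\int_{b_0/(2\eta)<\varrho<3}\varrho^2s''^2\le n^{-2c+o(1)}\to0.$$

Summing over dyadic ranges of $\varrho$, we also obtain

$$\rho^2\int_Ab^{-3}\le C\rho^2\sum_{j\ge0}(2^jb_0)^{-3}(2^jb_0/\eta)^{1-d-c}\le C\rho^2\eta^{-1}b_0^{-2-d-c}\to0.$$

None of these bounds depends on $p$. Let $n\to\infty$ and then $U\to\infty$ in (14). This gives $I(F;4\tau)\ge(1-o(1))H(n^{-a})$. By (B1), $H(n^{-a})/H_n\to(2a)^\gamma$. Letting $a\uparrow1/(2+d)$ proves the first claim. The second follows from Theorem 3, since (2) is translation invariant.

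(ii) Work on $\mathcal E_n$ and let $t=n^{-1/2}$. Theorem 2(i) gives $|E\psi(\epsilon+t)-E\psi(\epsilon)|=(1+o(1))tM$. Write this difference as the integral of $\psi-E\psi(\epsilon)$ against the difference of the two densities, and factor the latter as a difference of squares. Cauchy–Schwarz and Theorem 2(ii) then give

$$(1+o(1))\,tM\le\tfrac12t\sqrt{H(t)}\,\{2\sqrt V+o(\sqrt M)\}.$$

By (i), (5) and Theorem 2(i), $H_n/M$ is bounded. Hence $H_nV/M^2\ge1-o(1)$, and

$$1\ge v_n\ge(1-o(1))\hat I/H_n\ge\kappa-o(1).\tag{15}$$

So $v_n$ is bounded away from zero, and we may studentize in Theorems 3 and 4.

(iii) If $\kappa=1$, then (15) forces $v_n\to1$ and $\hat I/H_n\to1$ in probability. ∎

### 5.3 The loss cannot be avoided

The least favourable density in Theorem 5 changes with $n$. We now show that $\kappa$ cannot be improved even when the density is held fixed. For $\kappa=1$ this is the parametric bound, so let $d>0$ and $\gamma>0$.

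**Theorem 7.** *Assume (A1)–(A3), and let $d,\gamma>0$. There are a constant $c_0>0$ and a family $\mathcal F$ of densities, each satisfying (B2) and $H(b)\sim c_0\{\log(1/b)\}^\gamma$, with the following property. Take $H_n=c_0(L/2)^\gamma$ and $\delta_n=(nH_n)^{-1/2}$ in (11). Then every sequence of estimators satisfies*

$$\sup_{f\in\mathcal F}\ \sup_{t\in\mathbb R^k}\ \limsup_{n\to\infty}E_{n,t,f}\,w\big(\sqrt{\kappa nH_n}\,|T_n-\theta_{n,t}|_\Omega\big)\ge R^*.\tag{16}$$

*Equality holds for $\hat\theta_n$.*

*Proof:* We construct the family, verify its properties, and then bound the risk.

*The family.* Let $q$ be a density whose square root is infinitely differentiable and supported in $(0,1)$. For $j\ge3$ put

$$l_j=\frac{j^{-1/d}}{(\log j)^2},\qquad \omega_j=\frac{l_j}{4(\log j)^{\gamma+1}},\qquad \iota_j=\frac{A_0(\log j)^{\gamma-1}}{j},\qquad \pi_j=\iota_j\omega_j^2.$$

Here $A_0$ is chosen so that $\sum\pi_j=1$. Let $x_j=\sum_{3\le i<j}l_i$. For $\mathbf u=(u_j)$ with $0\le u_j\le1$, define

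$$z_j=x_j+\frac{l_j(1+u_j)}4,\qquad f_{\mathbf u}(z)=\sum_j\frac{\pi_j}{\omega_j}\,q\Big(\frac{z-z_j}{\omega_j}\Big).$$

The $j$-th component lies in the middle half of the cell $[x_j,x_{j+1}]$. Let $\mathcal F=\{f_{\mathbf u}\}$.

*Its properties.* Let $s_J$ be the square root of the sum over $j\le J$. The supports are disjoint, so

$$4\|s_J'\|^2=I(q)\sum_{j\le J}\iota_j\sim\frac{I(q)A_0}{\gamma}(\log J)^\gamma,\qquad \|s_J''\|\le\frac{C\|s_J'\|}{\omega_J}.\tag{17}$$

Also $\|s-s_J\|^2=\sum_{j>J}\pi_j=O(\omega_J^2(\log J)^{\gamma-1})$. Choose $J$ with $\omega_J\sim b\{\log(1/b)\}^{1/4}$, so that $\log J\sim d\log(1/b)$. Then both $\|s-s_J\|$ and $b^2\|s_J''\|$ are $o(b\|s_J'\|)$. Hence $H(b)\sim c_0\{\log(1/b)\}^\gamma$, with $c_0=I(q)A_0d^\gamma/\gamma$.

For $d\le1$, let $\mathcal S$ be the closure of $\{x_j\}$, which is compact. Splitting the sum at $j=x^{-d}$ gives

$$\mathrm{Leb}\{\varrho\le x\}\le2x+\sum_j\min(l_j,2x)\le Cx^{1-d}.$$

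Moreover $\int_{\varrho>x}\varrho^2s''^2\le C\sum_{l_j>x}(l_j/\omega_j)^2\iota_j$, which is bounded by a power of $\log(1/x)$. Finally, $s$ vanishes where $\varrho>1$. So (B2)(a) holds.

For $d>1$ we have $x_{j+1}=O(jl_j)$, and therefore $\pi_jx_{j+1}^{2/(d-1)}=O(j^{-1}(\log j)^{-7})$. This is summable, so (B2)(b) holds.

*The risk.* Draw the $u_j$ independently from $q$. Generate each error by drawing a label $j$ with probability $\pi_j$, and then adding to $z_j$ an independent draw from $q$ multiplied by $\omega_j$. In (11), $Y_i-g(\theta^*,X_i)$ is this error plus a shift $\Delta_{n,t}(X_i)$. For fixed $t$ the shift is $O(\delta_n)$ uniformly.

Fix $1/(2+d)<a<1/2$ and put $J=\lfloor n^{ad}\rfloor$. Consider the modified experiment in which the shift is omitted whenever the label exceeds $J$. We claim that, for fixed $t$, this changes the prior-averaged law of the data by $o(1)$ in total variation.

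Condition on the covariates, the labels and the $u_j$ with $j\le J$. The groups of observations with different labels $j>J$ are then independent. Let $N_j$ be the size of group $j$. We bound the squared Hellinger distance between its shifted and unshifted laws, using convexity.

If $N_j=1$, condition on the draw within the component and absorb the shift into $u_j$. This gives the bound $C\delta_n^2/l_j^2$. If $N_j\ge2$, condition on $u_j$. This gives the bound $CN_j\delta_n^2/\omega_j^2$. Since $E[N_j1\{N_j\ge2\}]\le n^2\pi_j^2$, the expected sum of these bounds is at most

$$\frac{C}{H_n}\sum_{j>J}\iota_j\{(\log j)^{-2\gamma-2}+n\pi_j\}.$$

The first series converges, and the second is $n^{1-a(2+d)+o(1)}$. So the expression tends to zero, and the claim follows.

The modified experiment can be simulated from that of Lemma 2, with $s_n=s_J$ computed at $\mathbf u=0$. To do so, draw $\mathbf u$ from the prior and move each observation in cell $j\le J$ by $l_ju_j/4$. Replace each dummy observation by a draw from the normalized part of $f_{\mathbf u}$ with $j>J$. This rule does not involve $t$. Since $\omega_J=n^{-a+o(1)}$, we have $\delta_n/\omega_J\to0$. So for fixed $t$ and large $n$ no shifted observation leaves its cell, and the simulation is exact.

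By (17), the hypotheses of Lemma 2 hold with $y_n=\delta_ns_J'$ and $4n\|y_n\|^2\to(2a)^\gamma$. The lemma gives (16) for the prior-averaged risk, with $(2a)^\gamma$ in place of $\kappa$. As $w$ is bounded, the reverse Fatou lemma lets us replace the prior average by a supremum over $f$ outside the upper limit. Letting $a\downarrow1/(2+d)$ proves (16). Equality for $\hat\theta_n$ follows from Theorem 6(i). ∎

## 6 Examples

**Example 1.** Let $f(z)=ze^{-z}$ for $z>0$, as in the simulations of Yuan & De Gooijer (2007). Near zero, $4s'^2=1/z+O(1)$ and $s''=O(z^{-3/2})$. On $(2b,1)$ the difference quotient of $s$ is $s'(z)+O(bz^{-3/2})$, and the rest of the line contributes $O(1)$ to $H(b)$. Thus $H(b)\sim\log(1/b)$, and (B2)(a) holds with $\mathcal S=\{0\}$ and $d=0$. Theorem 6 gives the efficient limit

$$\sqrt{n\log n}\,(\hat\theta_n-\theta^*)\xrightarrow{D}N(0,2\Omega^{-1}).$$

**Example 2.** The density $f(z)=\frac14\exp(-\sqrt{|z|})$ has an interior cusp and is not log-concave. The same calculation gives $H(b)\sim\frac18\log(1/b)$ and $d=0$. The estimator is again efficient, and the limit above becomes $N(0,16\Omega^{-1})$.

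**Example 3.** Take $\gamma=1$ in Theorems 6 and 7. The parametric rate is then $\sqrt{n\log n}$ for every $d$. The best efficiency that can be guaranteed is $1$ for $d=0$, $4/5$ for $d=1/2$, and $2/3$ for $d=1$. If (B2) only requires a finite moment of order $\nu$, it is $2\nu/(3\nu+2)$. The estimator attains each of these values without knowing $d$, $\gamma$ or $\nu$.

## 7 Discussion

### 7.1 Scope

The theorems concern the estimator of Section 2.1. We make no claim that the original leave-one-out maximizer has the same properties. We do not estimate an intercept, which would require a restriction on $F$ such as symmetry.

For a general $F$ the factor $v_n$ may be less than one, or may tend to zero. The test of Theorem 4 is then conservative. Exact calibration is proved under finite information and under (B1)–(B2).

The neighbourhoods $\mathcal N(F,\rho_n)$ contain versions of $F$ smoothed at scale $\rho_n$. Minimaxity over them therefore does not imply the best pointwise rate for a density with a jump. In particular, we do not prove the rate $n$, up to logarithms, that Compton & Schramm (2026) obtain for uniform errors. Our pointwise optimality statements are those of Theorems 6 and 7.

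### 7.2 Concluding remarks

The proofs never require the fitted score to converge. They rest on inequality (7), which holds because the fitted density is least informative in a convex confidence set. This is why no regularity of $F$ is needed. The results are asymptotic, and the powers of $\log n$ were chosen to keep the proofs short. They are too large for ordinary sample sizes, and a practical calibration remains to be studied.

## References

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647-671.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. & Wellner, J.A. (1993). *Efficient and adaptive estimation for semiparametric models*. Johns Hopkins University Press, Baltimore.

Bingham, N.H., Goldie, C.M. & Teugels, J.L. (1987). *Regular variation*. Cambridge University Press.

Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9**, 323-375.

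Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. & Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390-1420.

Eggermont, P.P.B. & LaRiccia, V.N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.* **23**, 199-220.

Fan, J., Hu, T., Wu, Q. & Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.* **41**, 164-189.

Gupta, S., Lee, J.C.H. & Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. Conference on Learning Theory*. arXiv:2306.16573.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73-101.

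Huber, P.J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2**, 1029-1033.

Huber, P.J. (1981). *Robust statistics*. Wiley, New York.

Ibragimov, I.A. & Has'minskii, R.Z. (1981). *Statistical estimation: asymptotic theory*. Springer, New York.

Kao, Y.-C., Xu, M. & Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. Conference on Learning Theory*.

Liu, Z. & Mu, B. (2026). Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039.

Ritov, Y. & Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925-938.

Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* **21**, 1486-1521.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

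Van der Vaart, A.W. (1998). *Asymptotic statistics*. Cambridge University Press.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* **43**, 113-122.

Yao, W. & Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theor. Meth.* **42**, 4499-4512.

Yuan, A. & De Gooijer, J.G. (2007). Semiparametric regression with kernel error model. *Scand. J. Statist.* **34**, 841-869. Theorem numbers refer to Tinbergen Institute Discussion Paper TI 2006-058/4.

## Appendix

**Lemma 1.** *Let $\alpha$ be a distribution on $[-Cr,Cr]$. For large $n$ there is a density $K^\alpha$ such that $\sup|K^\alpha/K_h-1|=O(1/L)$ and $\int|K^\alpha*\alpha-K_h|\le n^{-3}$, uniformly in $\alpha$.*

*Proof:* The function $K(z)=\{4\cosh^2(z/2)\}^{-1}$ satisfies $|K(z+\zeta)|\le CK(z)$ for real $z$ and complex $|\zeta|\le1$. Cauchy's estimate gives $|K^{(j)}|\le Cj!K$.

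Put $a=Cr$ and $\mathsf T\phi=\phi-\phi*\alpha$. The operator $\mathsf T$ commutes with differentiation, and $|\mathsf T\phi(z)|\le a\sup_{|u|\le a}|\phi'(z+u)|$. Let $J=\lceil L\rceil$ and $x=2Ja/h=O(1/L)$. For $1\le j\le J$,

$$|\mathsf T^jK_h|\le Cj!\,(a/h)^je^{ja/h}K_h\le Cx^jK_h.$$

Set $K^\alpha=\sum_{j=0}^{J-1}\mathsf T^jK_h$. It has integral one and equals $(1+O(x))K_h$, so it is a density. Finally, $K^\alpha*\alpha=K_h-\mathsf T^JK_h$, and $Cx^J\le n^{-3}$ for large $n$. ∎

The next lemma is a triangular-array form of Le Cam's argument.

**Lemma 2.** *Assume (A1)–(A3), and let $\delta_n\to0$. Let $s_n\ge0$ with $\|s_n\|\le1$, and let $y_n\in L_2$. Suppose that $\limsup4n\|y_n\|^2\le\kappa$ for some $\kappa>0$, and that*

$$\sqrt n\,\|s_n(\cdot+u\delta_n)-s_n-uy_n\|\to0$$

*locally uniformly in $u$. Put*

$$\Delta_{n,t}(x)=g(\theta^*+\delta_nt,x)-g(\theta^*,x)-\delta_nt^\top Eg^{[1]}(\theta^*,X).$$

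*We observe $n$ independent copies of $(X,Z)$. Given $X$, the variable $Z$ has subdensity $s_n^2(\cdot-\Delta_{n,t}(X))$, and otherwise takes a dummy value.*

*If $4n\|y_n\|^2\to\kappa'$, these experiments are LAN with information $\kappa'\Omega$. In any case, along every subsequence, all randomized estimators $T_n$ of $t$ satisfy*

$$\sup_t\limsup_nE_{n,t}\,w(\sqrt\kappa\,|T_n-t|_\Omega)\ge R^*.$$

*Proof:* Pass to a subsequence on which $4n\|y_n\|^2\to\kappa'\le\kappa$. Let $W=g^{[1]}(\theta^*,X)-Eg^{[1]}(\theta^*,X)$. Then $\Delta_{n,t}=\delta_n(t^\top W+o(1))$ uniformly. So the root density of one observation satisfies, in $L_2$,

$$a_{n,t}=a_{n,0}+\frac{t^\top u_n}{2\sqrt n}+o(n^{-1/2}),\qquad u_n=-2\sqrt n\,Wy_n.$$

Here $u_n=0$ at the dummy value, and $\int u_nu_n^\top\to\kappa'\Omega$.

Use $a_{n,t}\ge0$ with $t$ equal to $\pm c$ times the $j$-th unit vector. Where $|u_{nj}|>4\sqrt n\,a_{n,0}/c$, one of the two remainders is at least $c|u_{nj}|/(4\sqrt n)$. As $c$ is arbitrary,

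$$\int|u_n|^2\,1\{|u_n|>\eta\sqrt n\,a_{n,0}\}\to0\quad\text{for every }\eta>0.$$

Thus, under $t=0$, the variable $U_n=u_n/a_{n,0}$ satisfies Lindeberg's condition, and $EU_nU_n^\top\to\kappa'\Omega$.

Put $\zeta=a_{n,t}/a_{n,0}-1$. Then $nE\{\zeta-t^\top U_n/(2\sqrt n)\}^2\to0$, and

$$2nE\zeta=-n\|a_{n,t}-a_{n,0}\|^2\to-\kappa'|t|_\Omega^2/4.$$

Hence $EU_n\to0$. Moreover $\max_i|\zeta_i|\to0$ and $\sum\zeta_i^2\to\kappa'|t|_\Omega^2/4$ in probability. Expanding the logarithm gives

$$2\sum\log(1+\zeta_i)=t^\top n^{-1/2}\sum(U_{ni}-EU_n)-\tfrac12\kappa'|t|_\Omega^2+o_P(1),$$

which is LAN.

Regard $T_n$ as taking values in the one-point compactification of $\mathbb R^k$. By Prohorov's theorem and Le Cam's third lemma, along a further subsequence it converges in law under every $t$. The limit is a randomized estimator based on one observation from $N(\kappa'\Omega t,\kappa'\Omega)$. Replacing the value $\infty$ by zero does not increase its risk. Since $\kappa'\le\kappa$, this observation can be simulated from $N(t,(\kappa\Omega)^{-1})$. In the latter experiment the minimax risk is $R^*$ (Van der Vaart, 1998, Proposition 8.6). ∎

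**Lemma 3.** *If $H$ is slowly varying at zero, then as $b\to0$, locally uniformly in $u$,*

$$\|s(\cdot+ub)-s-u\{s(\cdot+b)-s\}\|^2=o(b^2H(b)).$$

*Proof:* The even function $\Psi(b)=\|s(\cdot+b)-s\|^2$ is regularly varying at zero with index 2. So $\Psi(ub)/\Psi(b)\to u^2$ uniformly on bounded sets (Bingham *et al.*, 1987, Theorem 1.5.2). By polarization, the squared norm in the statement equals

$$\Psi(ub)+u^2\Psi(b)-u\{\Psi(ub)+\Psi(b)-\Psi((u-1)b)\}.$$

After division by $\Psi(b)$, this tends to $2u^2-u\{u^2+1-(u-1)^2\}=0$. ∎

**Lemma 4.** *Let $F$ have density $s^2$ with $s\ge0$. Let $G\in\mathcal N(F,\rho)$ have density $p$, and let $b\ge\rho$. Put $p_b=T_b*p$, where $T_b(u)=b^{-2}(b-|u|)_+$. For real $z,y$ define*

$$\Gamma=b^{-2}\int_{-U}^U\{s(z+ub)-s(z)-uby\}^2du.$$

*There is an absolute constant $C$ such that, for all $U\ge C$,*

$$\frac{p_b'(z)^2}{p_b(z)}\ge4\Big(1-\frac CU\Big)y^2-4U^2\Big(\Gamma+\frac{\rho^2}{b^3}\Big),$$

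*with the convention $0/0=0$.*

*Proof:* We may assume that $y\ne0$ and $\Gamma+\rho^2/b^3\le y^2/U^2$, since otherwise the right side is not positive. Write $\sigma=s(z)$ and $s(z+ub)=\sigma+b\{uy+e(u)\}$, so that $\Gamma=\int_{-U}^Ue^2$.

Suppose that $\sigma<Ub|y|/4$. Since $s\ge0$, we then have $e(u)\ge U|y|/4$ whenever $uy<0$ and $U/2\le|u|\le U$. This gives $\Gamma\ge U^3y^2/32$, a contradiction. Hence $b|y|\le4\sigma/U$.

Squaring now yields

$$s(z+ub)^2=\sigma^2+2\sigma byu+e_1(u),\qquad \int_{-2}^2|e_1|\le C\sigma b|y|/U.$$

Choose $\beta$ on $[-\rho,\rho]$ with $D(G,F*\beta)\le\rho$. As $\rho\le b$, the density of $F*\beta$ at $z+ub$ has the form

$$\sigma^2+2\sigma by(u-\bar u)+e_2(u),\qquad |\bar u|\le1,\qquad \int_{-1}^1|e_2|\le C\sigma b|y|/U.$$

For every interval $A\subset[z-b,z+b]$ we therefore have $(F*\beta)(A)\le Cb\sigma^2$, and

$$|G(A)-(F*\beta)(A)|\le C\rho\sigma\sqrt b+\rho^2\le C\sigma b^2|y|/U.$$

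Finally,

$$p_b'(z)=\frac{G(z,z+b]-G(z-b,z]}{b^2},\qquad p_b(z)=\frac1{b^2}\int_0^bG(z-x,z+x)\,dx.$$

The preceding bounds give $p_b'(z)=2\sigma y\{1+O(1/U)\}$ and $p_b(z)=\sigma^2\{1+O(1/U)\}$, with absolute constants. The inequality follows. ∎
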